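# On the lifetime of oscillations in distributed resource allocation with random gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient dynamics of Arrow, Hurwicz and Uzawa can oscillate forever when utilities are not strictly concave. We bound the lifetime of these oscillations when the dynamics are left unmodified and the constant gains are drawn independently from $[1,2]$ with densities at most $1/\sigma$. We consider smooth concave programs whose utilities are strongly concave in each variable separately. For fixed curvature bounds and failure probability, all trajectories starting in a given ball around a saddle point have relative optimality residual at most $\varepsilon$ after time $\mathrm{poly}(N)\,(2\Delta/(\sigma\varepsilon))^{O(d)}$. Here $N$ is the number of variables, $\Delta$ is the degree of the constraint graph, and $d$ is the largest number of variables that one consumer has in one component of that graph. The time is thus polynomial in single commodity markets, and in multipath networks with a bounded number of routes per user. The factor exponential in $d$ is optimal up to the constant in the exponent. We also construct networks on which any gains in $(0,1]$, chosen before the capacities and the linear part of the utility, can require time $\exp(\Omega(N^{1/4}))$.

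## 1 Introduction

The gradient method of Arrow, Hurwicz and Uzawa [3] is a basic model of decentralized resource allocation. Demands follow marginal profit, prices follow excess demand, and no agent keeps any further state. It converges when the utility is strictly concave [3,9,10]. This hypothesis fails as soon as a consumer can buy the same good from two suppliers, or a source can send along two routes.

Holding and Lestas [14] determined the limiting behaviour in a single commodity market. Trajectories approach sinusoidal solutions of an explicit linear ODE, and the choice of utilities cannot remove these. They later obtained linear limiting dynamics for general concave-convex functions [15]. The usual remedy is to change the dynamics, by penalty terms [3,10] or by auxiliary variables [14].

The oscillations are resonances, and so they depend on the gains. In [14, Remark 21 and Fig. 4] a small change of gains gives convergence, but only after a long transient. Gajić, Huang and Rimoldi [12] had earlier obtained convergence in a related market from conditions on the update rates. Such results do not say whether the mechanism works on any reasonable time scale, since in a large network the transient might be exponentially long. This paper addresses that question: *can the unmodified gradient method allocate resources in polynomial time without strict concavity?*

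We show that the answer is governed by one parameter $d$, the number of mutually coupled alternatives open to a single consumer. Our main result (Theorem 9) concerns smooth concave programs in which the marginal utility of each activity, taken separately, decreases at a definite rate. If the gains are independent random constants in $[1,2]$ with bounded densities, then with high probability the settling time is polynomial in the size of the problem and exponential only in $d$. The network is arbitrary and the constraints may be non-linear. The bound covers the whole transient, including switching at the boundary. It needs no rank condition, uniqueness or strict complementarity. For the market of [14] one has $d=1$.

The exponential dependence is real. On a family of networks with nested routes it occurs for all gains in the permitted interval, with the same base up to a constant power (Theorem 14). Nor can it be avoided by tuning gains in $(0,1]$ to the routing matrix (Theorem 16).

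Earlier rates for these dynamics rest on different hypotheses. Qu and Li [17] assume strong concavity and a rank condition. Chen and Li [8] allow flat directions for equality constraints, provided that the constraint block of the strongly concave variables has full row rank. Wang and Chizat [21] prove local convergence under partial curvature when the interaction matrix is in general position, and estimate the local rate when that matrix is random. Other guarantees concern different algorithms. These include extragradient and optimistic methods [7], their smoothed analysis under random payoffs [2], and time-varying negative step sizes for unconstrained problems [19]. Such algorithms can have much better bounds than ours, but they leave open the behaviour of the classical mechanism. Theorem 9 is a smoothed analysis in the spirit of [20] in which only the gains are perturbed, so that the problem being solved is unchanged. To our knowledge it is the first global polynomial bound for the unmodified method on arbitrary markets, or on arbitrary multipath networks with boundedly many routes per user.

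The remainder is organized as follows.

- Section 2 recalls the gradient method and defines the settling time.
- Section 3 describes the networks considered.
- Section 4 states the upper bound and its consequences.
- Section 5 states the lower bounds, and section 6 concludes.
- Appendices A and B prove the upper and lower bounds respectively.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\mathbf 1$ for the vector of ones, and $e_v$ for a standard basis vector. Vector inequalities are componentwise. Subvectors and submatrices are written $w_S$ and $M_{SS'}$. For a positive diagonal matrix $D$ we put $\|w\|_D^2=w^TDw$. An empty determinant equals $1$.

### 2.2 The gradient method

Let $u=(z,p)\in\mathbb R^L_+\times\mathbb R^m_+$ and $N=L+m$. Let $\varphi\in C^2$ be concave in $z$ and convex in $p$ on this orthant, and put $F=(-\varphi_z,\varphi_p)$. A point $\bar u\ge0$ is a saddle point exactly when

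$$F(\bar u)\ge0,\qquad \bar u^TF(\bar u)=0. \tag{1}$$

Give each coordinate $v$ a constant gain $k_v>0$, and let $D=\operatorname{diag}(1/k_v)$. The gradient method is

$$D\dot u=-F(u)+s(u),\qquad s_v(u)=\begin{cases}\max(F_v(u),0)&\text{if }u_v=0,\\0&\text{otherwise.}\end{cases} \tag{2}$$

The term $s$ keeps the state non-negative.

The sum of $F$ and the normal cone of the orthant is maximal monotone [18]. The following is therefore a case of [5, Théorème 3.1].

**Theorem 1** *For each $u(0)\ge0$, equation (2) has a unique Lipschitz solution $u(t)\ge0$. The equation holds at every time with $\dot u$ the right derivative. For any two solutions $u,u'$, both $\|u(t)-u'(t)\|_D$ and $\|\dot u(t)\|_D$ are non-increasing.*

The first of these two properties is called pathwise stability in [14].

### 2.3 Settling time

**Definition 2** The *residual* at $u\ge0$ is $\operatorname{res}(u)=|F(u)-s(u)|$. Given a saddle point $\bar u$ and a radius $R>0$, the *settling time* is

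$$\mathcal T(\varepsilon)=\sup\{t\ge0:\ \operatorname{res}(u(t))>\varepsilon R\text{ for some solution with }|u(0)-\bar u|\le R\},$$

with $\sup\emptyset=0$.

**Remark 3** The residual does not depend on the gains, and it vanishes exactly at saddle points. It is the tangent residual of [7]. For problem (3) below it bounds the norm of the constraint violation, and concavity gives $f(\bar z)-f(z)\le(|p|+|z-\bar z|)\operatorname{res}(u)$.

## 3 Economic network

There are $L$ activities, partitioned into blocks $Z_i$, one block for each consumer. There are $m$ resources, and resource $j$ has capacity $Y_j$ and load $a_j(z)$. The allocation problem is

$$\max_{z\ge0}\ f(z)=\sum_iU_i(z_{Z_i})\qquad\text{subject to}\qquad a_j(z)\le Y_j,\quad j=1,\dots,m. \tag{3}$$

We apply (2) to its Lagrangian

$$\varphi(z,p)=f(z)+\sum_jp_j\,(Y_j-a_j(z)).$$

Fix a saddle point $\bar u=(\bar z,\bar p)$, assumed to exist, and a radius $R>0$. Let $A$ be the Jacobian of $a=(a_j)$ at $\bar z$.

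**Definition 4** The *constraint graph* joins activity $l$ to resource $j$ when $a_j$ depends on $z_l$. We denote its maximum degree by $\Delta$, taking $\Delta=1$ if there are no edges. The *overlap* $d$ is the largest number of activities that belong to one consumer and lie in one connected component of this graph.

**Assumption 5** The functions $U_i$ are concave and the functions $a_j$ are convex. They are $C^2$ on the whole space, and $|A_{jl}|\le1$. For some $\chi\ge1$ the following hold everywhere:

$$|\nabla^2U_i|\le\chi,\qquad \frac{\partial^2U_i}{\partial z_l^2}\le-\frac1\chi\quad(l\in Z_i),\qquad(\bar p_j+R)\,|\nabla^2a_j|\le\chi. \tag{4}$$

The middle condition is the law of diminishing marginal utility. It involves only the diagonal of the Hessian, so $\nabla^2U_i$ may have rank one. The last condition is automatic for linear constraints.

**Example 6 (Multipath routing)** Activities are routes, resources are links, and $a(z)=Az$ with $A$ a 0-1 matrix. The utility of source $i$ is $\tilde U_i(\sum_{l\in Z_i}z_l)$, where

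$$-\beta\le\tilde U_i''\le-1/\beta. \tag{5}$$

Assumption 5 holds with $\chi=N\beta$, and $d$ is at most the largest number of routes of a source.

**Example 7 (Single commodity market [14])** This is the case of Example 6 in which each activity joins one consumer to one supplier, with at most one activity for each pair. Each component of the constraint graph is a star centred at a supplier. Hence $d=1$, however many suppliers a consumer uses.

**Remark 8** Assumption 5 does not prevent oscillations. Take one consumer, two suppliers, unit gains and $\bar u>0$. For small $\alpha$,

$$z=\bar z-\alpha\sin t\,(1,-1),\qquad p=\bar p+\alpha\cos t\,(1,-1)$$

is a solution with constant non-zero residual.

## 4 Settling time with random gains

The main result is the following. It is proved in appendix A.

**Theorem 9** *There is an absolute constant $C$ with the following property. Let Assumption 5 hold and let $\varepsilon,\delta,\sigma\in(0,1]$. Suppose that the gains are independent random variables with values in $[1,2]$ and densities at most $1/\sigma$. Then, with probability at least $1-\delta$,*

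$$\mathcal T(\varepsilon)\le T_*:=\Big(\frac{2N\chi}{\delta}\Big)^{C}\Big(\frac{2\Delta}{\sigma\varepsilon}\Big)^{Cd}. \tag{6}$$

**Remark 10** The problem, $\bar u$ and $R$ are fixed before the gains are drawn. The initial condition may be chosen afterwards, and the residual stays below $\varepsilon R$ at all later times. The agents need no coordination. It suffices that each gain is drawn once, uniformly from $[1,1+\sigma]$.

**Remark 11** The bound involves neither the small singular values of $A$ nor the distance from $\bar u$ to the boundary. For linear constraints it is also independent of $R$ and of the capacities. The constant $C$ given by the proof is large, and we have not tried to reduce it.

**Corollary 12** *Let (5) hold and let the gains be as in Theorem 9. For an absolute constant $C_1$, the following hold with probability at least $1-\delta$.*

*(i) In a single commodity market, $\mathcal T(\varepsilon)\le(2N\beta/(\sigma\varepsilon\delta))^{C_1}$.*

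*(ii) In a multipath network with at most $d$ routes per source, $\mathcal T(\varepsilon)\le(\beta/\delta)^{C_1}(2N/(\sigma\varepsilon))^{C_1d}$.*

This follows from Examples 6 and 7 and from $\Delta\le N$. Condition (5) is needed only for the total demands that occur when $z\ge0$ and $|z-\bar z|\le\sqrt2R$. Trajectories stay in this set, and $\tilde U_i$ can be continued quadratically outside the corresponding interval. Utilities such as $\log(1+x)$ are therefore covered.

The theorem also applies to the discrete Arrow–Hurwicz iteration

$$u^{n+1}=\max\big(u^n-hD^{-1}F(u^n),\,0\big). \tag{7}$$

**Corollary 13** *In Theorem 9, $C$ can be chosen so that the following also holds on the same event. Let $\Phi=1+|F(\bar u)|/R$ and $0<h\le\varepsilon/(\Phi T_*^2)$. For every $u^0\ge0$ with $|u^0-\bar u|\le R$, the iterate with $n=\lceil T_*/h\rceil$ is within $\varepsilon R$ of a point whose residual is at most $\varepsilon R$.*

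## 5 Limits of gain selection

We now show that the second factor in (6) is necessary. The examples have linear constraints $Az\le Y$ and one consumer, with utility

$$f(z)=c^Tz-\tfrac12(\mathbf 1^Tz)^2. \tag{8}$$

The proofs are in appendix B.

**Theorem 14** *Let $d\ge2$ and $\nu\ge18$ be integers, and let $\sigma\in(0,1]$, $\varepsilon\in(0,1/8]$ and $R>0$. There is a problem with a saddle point which satisfies Assumption 5, has overlap $d$, and has*

$$\chi=d,\qquad\Delta=\nu(d-1)+1,\qquad N=\nu(d-1)+2d,$$

*such that for every choice of gains in $[1,1+\sigma]$,*

$$\mathcal T(\varepsilon)\ge\frac14\Big(\frac{\nu}{384\,\sigma\varepsilon^2}\Big)^{2d-2}. \tag{9}$$

*For $\varepsilon=1/8$ it is a multipath problem as in Example 6.*

**Remark 15** If $\nu\ge\max(d,10^4)$, then $\Delta\le\nu^2$ and the right side of (9) is at least $\frac14(2\Delta/(\sigma\varepsilon))^{d/4}$. So each of $\Delta$, $1/\sigma$ and $1/\varepsilon$ must be raised to a power proportional to $d$. The effect is already large in small networks. With $d=8$, $\nu=18$ and $\sigma=0.1$ there are $142$ variables, and $\mathcal T(1/8)>10^{20}$.

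A designer might instead use very unequal gains, adapted to the network. Multiplying all gains by a constant only rescales time, so we normalize them to be at most $1$.

**Theorem 16** *For every integer $\nu\ge1$ there is a 0-1 matrix $A$, with $N\le52\nu^4$, that has the following property. For all gains in $(0,1]$ and all $R>0$, there are capacities $Y>0$, a vector $c$ in (8) and a saddle point for which $\mathcal T(1/8)\ge2^\nu$.*

**Remark 17** The obstruction in both theorems is a mode that is almost invisible in the total demand, which is the only damped quantity. Localized modes are likewise known to produce exponentially small spectral gaps in damped networks of harmonic oscillators [4].

## 6 Conclusions

For smooth programs with uniformly diminishing marginal utilities, independent random gains make the unmodified gradient method settle in polynomial time whenever the overlap is bounded. This includes all single commodity markets. When the overlap is unbounded, no choice of gains based on the routing matrix gives a polynomial guarantee. This is a quantitative reason to use modified dynamics, such as those of [14], in that regime. The optimal constants in the exponents of (6), and the effect of communication delays, remain to be determined.

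## Appendix A

### A.1 Proof of Theorem 9

The proof has five steps.

- Step 1 derives a dissipation inequality.
- Step 2 finds a face of the orthant, independent of the gains, on which every trajectory approximately solves a linear equation.
- Step 3 finds linear functionals, also independent of the gains, that are small along every trajectory.
- Step 4 shows that, with high probability, no approximate oscillating mode on that face is nearly annihilated by these functionals.
- Step 5 converts this into a bound on the residual.

Independence from the gains in steps 2 and 3 is essential. Without it we would need a union bound over exponentially many faces.

Replacing $f(z)$, $a(z)$ and $Y$ by $f(Rz)/R^2$, $a(Rz)/R$ and $Y/R$, and dividing $u$ by $R$, preserves (2) and Assumption 5. So we take $R=1$. We write $O^*(X)$ for a quantity of norm at most $(2N\chi)^{C'}X$, with $C'$ an absolute constant.

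Fix $T\ge1$, to be chosen in step 5, and put $\eta=T^{-1/4}$. Let $\langle\cdot\rangle$ denote the time average over $[0,T]$. A solution of (2) is *admissible* if its gains lie in $[1,2]$ and $|u(0)-\bar u|\le1$. Different admissible solutions may have different gains. Write $w=u-\bar u=(x,y)$ and $\bar s=F(\bar u)$. By Theorem 1, $\|w\|_D\le1$ and $|w|\le\sqrt2$.

By Assumption 5 we have $|A|\le\Delta\le N$, and $F$ has a Lipschitz constant $\Lambda=O^*(1)$ on

$$\mathcal B=\{u\ge0:\ |u-\bar u|\le3\}.$$

**Step 1.** Define the non-negative convex functions

$$b(x)=f(\bar z)+\nabla f(\bar z)^Tx-f(\bar z+x),\qquad\gamma_j(x)=a_j(\bar z+x)-a_j(\bar z)-(Ax)_j,$$

and put

$$J=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad g=\Big(\nabla b(x)+\sum_jp_j\nabla\gamma_j(x),\ 0\Big),\qquad r=s(u)+(0,\gamma(x)).$$

Then $r\ge0$, and (2) becomes

$$D\dot w=-Jw-g+r-\bar s. \tag{A.1}$$

**Lemma 18** *Every admissible solution satisfies*

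$$\langle b(x)+\bar u^Tr+\bar s^Tu\rangle\le\frac1{2T},\qquad\langle|g|^2\rangle=O^*(1/T).$$

**PROOF.** The matrix $J$ is skew, $\bar s^T\bar u=0$, and $r^Tu=p^T\gamma$. Hence (A.1) gives

$$-\frac12\frac{d}{dt}\|w\|_D^2=\mathcal D+\bar u^Tr+\bar s^Tu,\qquad\mathcal D=x^T\nabla b+\sum_jp_j\,(x^T\nabla\gamma_j-\gamma_j).$$

The average of the right side is therefore at most $1/(2T)$.

If $\phi$ is convex, $|\nabla^2\phi|\le\beta'$, $\phi(0)=0$ and $\nabla\phi(0)=0$, the standard co-coercivity inequality gives $|\nabla\phi|^2\le2\beta'(x^T\nabla\phi-\phi)$. Apply this to $b$ with $\beta'=\chi$, and to $\gamma_j$ with $\beta'=\chi/(\bar p_j+1)$. Since $0\le p_j\le2(\bar p_j+1)$, we obtain $b\le\mathcal D$ and $|g|^2\le4N\chi\mathcal D$. Both claims follow, because $\bar u^Tr$ and $\bar s^Tu$ are non-negative. □

**Step 2.** Any two solutions of a monotone complementarity problem are complementary to each other. The next lemma uses an approximate form of this familiar fact, for time averages of trajectories with different gains.

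**Lemma 19** *There is a set $S$ of coordinates, depending only on the problem, $\bar u$ and $T$, such that every admissible solution satisfies*

$$\langle|u_{S^c}|^2+|w_{S^c}|^2\rangle=O^*(\eta),\qquad\langle|D_{SS}\dot w_S+J_{SS}w_S|^2\rangle=O^*(\eta).$$

**PROOF.** Averaging (A.1) and using Lemma 18 gives

$$\langle r\rangle-\bar s=J\langle w\rangle+O^*(\eta^2).$$

Let $u'$ be a second admissible solution, with its own gains. Since $J$ is skew,

$$\langle w\rangle^T(\langle r'\rangle-\bar s)+\langle w'\rangle^T(\langle r\rangle-\bar s)=O^*(\eta^2).$$

Expand the left side. The terms containing $\bar u$ or $\bar s$ are controlled by Lemma 18 and (1), so

$$\langle u\rangle^T\langle r'\rangle+\langle u'\rangle^T\langle r\rangle=O^*(\eta^2). \tag{A.2}$$

Let $S$ be the set of $v$ for which some admissible solution has $\langle u_v\rangle>\eta$. All summands in (A.2) are non-negative. Thus every admissible solution satisfies

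$$\langle u_v\rangle\le\eta\quad(v\notin S),\qquad\langle r_v\rangle=O^*(\eta)\quad(v\in S). \tag{A.3}$$

The constant solution $\bar u$ is admissible and has $r=\bar s$. So (A.3) also bounds $\bar u_v$ for $v\notin S$, and $\bar s_v$ for $v\in S$.

For $v\notin S$ we have $u_v\le\eta+\sqrt2$ at all times. For $v\in S$ we have $r_v\le\bar s_v+|F(u)-\bar s|+|\gamma(x)|=O^*(1)$ at all times. Combining these bounds with (A.3), the mean squares of $u_{S^c}$, $w_{S^c}$ and $(r-\bar s)_S$ are $O^*(\eta)$. Finally,

$$D_{SS}\dot w_S+J_{SS}w_S=-J_{SS^c}w_{S^c}-g_S+(r-\bar s)_S,$$

and Lemma 18 bounds the remaining term $g_S$. □

**Step 3.** Here we use the diagonal curvature in (4).

**Lemma 20** *For each activity $l\in Z_i$ there is a vector $h^l$, supported on $Z_i$ and depending only on $U_i$, $\bar z$ and $T$, with $h^l_l=1$ and $|h^l|\le3\chi$. Every admissible solution satisfies $\langle|x^Th^l|^2\rangle=O^*(\eta)$.*

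**PROOF.** Let $b_i\ge0$ be the contribution of $U_i$ to $b$. Put

$$\mathcal L=\{\xi\in\mathbb R^{Z_i}:b_i(\xi)\le1/T\},\qquad\lambda=3\sqrt{\chi/T}.$$

Suppose that $\xi$ and $\xi+\lambda e_l$ both lie in $\mathcal L$. By (4), the value of $b_i$ at their midpoint is at most $1/T-\lambda^2/(8\chi)<0$, which is impossible. So $\lambda e_l$ lies outside the symmetric convex set $\mathcal L-\mathcal L$. By separation there is $h^l\neq0$ with $|\xi^Th^l|\le\lambda h^l_l$ on that set, and hence on $\mathcal L$.

The set $\mathcal L$ contains the ball of radius $(\chi T)^{-1/2}$ about $0$. Therefore $|h^l|\le3\chi h^l_l$, and we can normalize to $h^l_l=1$.

By convexity, $\xi/(1+Tb_i(\xi))\in\mathcal L$ for every $\xi$. Hence $|x^Th^l|\le\lambda(1+Tb(x))$, and Lemma 18 gives $\langle|x^Th^l|\rangle\le3\lambda/2$. The claim follows because $|x^Th^l|\le3\sqrt2\chi$. □

Extend each $h^l$ by zero to the price coordinates. Let $H$ be the matrix with rows $(h^l_S)^T$, one for each activity $l\in S$. Lemmas 19 and 20 give

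$$\langle|Hw_S|^2\rangle=O^*(\eta). \tag{A.4}$$

Neither $S$ nor $H$ is random.

**Step 4.** We prove a quantitative form of the Hautus observability test [13].

**Proposition 21** *Let $\omega_0\in(0,1]$ and put*

$$\kappa=\Big(\frac{\delta}{2N\chi}\Big)^{C_0}\Big(\frac{\sigma\omega_0}{2\Delta}\Big)^{C_0d},$$

*where $C_0$ is a sufficiently large absolute constant. With probability at least $1-\delta$,*

$$|(\mathrm i\omega D_{SS}+J_{SS})\zeta|+|H\zeta|\ge\tfrac12\kappa|\zeta| \tag{A.5}$$

*for all $\zeta\in\mathbb C^S$ and all real $\omega$ with $\omega_0\le|\omega|\le4\Delta$.*

There are about $1/\kappa$ frequencies to exclude, so the failure probability at one frequency must be much smaller than $\kappa$. We obtain a factor $\kappa$ from one gain and a further factor $\kappa^{1/6}$ from the others. The approach borrows from the estimates of Wegner [22] and Minami [16] for random Schrödinger operators, and from the fractional moment method [1]. Part (a) of the next lemma is a variant of an observation of Friedland and Giladi [11].

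**Lemma 22** *Let $V$ be an $n\times n$ diagonal matrix with independent entries whose densities are at most $\rho$, where $\rho\ge1$. Let $W$ be a fixed real $n\times n$ matrix.*

*(a) $\mathbb E|\det(V+W)|^{-1/2}\le(8\rho)^{n/2}$.*

*(b) If $W$ is symmetric, every $k\times k$ minor $\mu$ of $(V+W)^{-1}$ satisfies $\mathbb E|\mu|^{1/2}\le(16\rho)^k$.*

**PROOF.** All principal submatrices of $V+W$ are almost surely invertible.

(a) The density bound gives $\mathbb E|V_{nn}-t|^{-1/2}\le\sqrt{8\rho}$ for every real $t$. The determinant equals its leading principal minor of order $n-1$ times $V_{nn}-t$, where $t$ does not depend on $V_{nn}$. Integrate over $V_{nn}$ and use induction.

(b) Put $G=(V+W)^{-1}$. By Schur complementation, $G_{PP}=(V_{PP}+W')^{-1}$ with $W'$ independent of $V_{PP}$. So (a) gives $\mathbb E|\det G_{PP}|^{1/2}\le(8\rho)^{|P|/2}$.

Let $Q$ be the union of the row and column indices of $\mu$, so that $|Q|\le2k$. Let $\lambda_t$ be the eigenvalues of the symmetric matrix $G_{QQ}$. A minor of order $k$ is bounded by the product of the $k$ largest singular values. Hence

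$$|\mu|\le\prod_t(1+\lambda_t^2)^{1/2}=|\det(\mathrm{Id}+\mathrm iG_{QQ})|\le\sum_{P\subseteq Q}|\det G_{PP}|.$$

The square root is subadditive, so $\mathbb E|\mu|^{1/2}\le(1+\sqrt{8\rho})^{2k}\le(16\rho)^k$. □

**PROOF of Proposition 21.** We may assume that $S\ne\emptyset$ and, by conjugation, that $\omega>0$. Define the real symmetric matrix

$$M=V+\begin{bmatrix}0&A^T\\A&0\end{bmatrix}_{SS},\qquad V=\omega D_{SS}.$$

If $\zeta'$ is obtained from $\zeta$ by multiplying the price coordinates by $\mathrm i$, then $|(\mathrm i\omega D_{SS}+J_{SS})\zeta'|=|M\zeta|$ and $H\zeta'=H\zeta$. It therefore suffices to bound from below the least singular value $\varsigma(\omega)$ of the real matrix $\left[\begin{smallmatrix}M\\H\end{smallmatrix}\right]$.

Fix $\omega\in[\omega_0,4\Delta]$. The diagonal entries of $V$ are independent, lie in $[0,4\Delta]$, and have densities at most $\rho=4/(\sigma\omega_0)$.

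Suppose that $\varsigma(\omega)\le\kappa$. Then some real unit vector $\zeta=(\zeta_z,\zeta_p)$ has $|M\zeta|\le\kappa$ and $|H\zeta|\le\kappa$. The price rows of $M$ give $\omega_0|\zeta_p|/2\le\Delta|\zeta_z|+\kappa$. Since $\kappa\le\omega_0/8$, it follows that $|\zeta_z|\ge\omega_0/(4\Delta)$. So for some activity $l\in S$ the following event occurs, where $h=h^l_S$:

$$\mathcal E_l:\quad\text{some real unit vector has }\ |M\zeta|\le\kappa,\quad|h^T\zeta|\le\kappa,\quad|\zeta_l|\ge\theta:=\frac{\omega_0}{4\Delta\sqrt N}.$$

We estimate its probability in two stages.

*The gain of activity $l$.* Fix all other gains. Suppose that $\mathcal E_l$ holds for two values $V_{ll}$ and $V'_{ll}$, with matrices $M,M'$ and vectors $\zeta,\zeta'$. By symmetry,

$$|(V_{ll}-V'_{ll})\zeta_l\zeta'_l|=|\zeta'^TM\zeta-\zeta^TM'\zeta'|\le2\kappa.$$

The set of such values has diameter at most $2\kappa/\theta^2$. Hence

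$$\mathbb P(\mathcal E_l\mid\text{the other gains})\le2\rho\kappa/\theta^2. \tag{A.6}$$

*The other gains.* Put $S'=S\setminus\{l\}$ and

$$G=(M_{S'S'})^{-1},\qquad\tau=1-h_{S'}^TGM_{S'l}.$$

Solving for $\zeta_{S'}$ and using $h_l=1$ gives $h^T\zeta=\tau\zeta_l+h_{S'}^TG(M\zeta)_{S'}$. So $\mathcal E_l$ implies

$$X:=\frac{1+|G|}{|\tau|}\ge\frac{\theta}{3\chi\kappa}. \tag{A.7}$$

The variable $X$ does not depend on $V_{ll}$. We now bound a fractional moment of $X$.

Let $I\subseteq S'$ consist of the activities that share both a consumer and a component of the constraint graph with $l$. Then $|I|\le d-1$. The matrix $M$ is block diagonal over these components, so $GM_{S'l}$ is supported on the component of $l$. Only the entries $h_I$ therefore contribute to $\tau$.

Put $O=S'\setminus I$, $I^+=I\cup\{l\}$ and

$$B=-M_{I^+O}(M_{OO})^{-1}M_{OI^+}.$$

The entries of $M$ between distinct activities vanish. Eliminating the coordinates in $O$ thus gives $(GM_{S'l})_I=(V_{II}+B_{II})^{-1}B_{Il}$. By the rank one determinant formula,

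$$\tau=\frac{P_1}{P_2},\qquad P_1=\det(V_{II}+B_{II}-B_{Il}h_I^T),\qquad P_2=\det(V_{II}+B_{II}).$$

The matrix $B$ is independent of $V_{II}$, so Lemma 22(a) gives

$$\mathbb E|P_1|^{-1/2}\le(8\rho)^{(d-1)/2}.$$

Each column of $A$ has at most $\Delta$ non-zero entries, all of modulus at most $1$. By multilinearity, a principal minor of $B$ of order $k$ is a sum of at most $\Delta^{2k}$ minors of order $k$ of $(M_{OO})^{-1}$, with coefficients of modulus at most $1$. Expand

$$P_2=\sum_{P\subseteq I}\det B_{PP}\prod_{v\in I\setminus P}V_{vv}.$$

Lemma 22(b) then gives

$$\mathbb E|P_2|^{1/2}\le(2\sqrt\Delta+16\rho\Delta^2)^{|I|}\le(18\rho\Delta^2)^{d-1}.$$

The same lemma, applied to the entries of $G$, gives $\mathbb E(1+|G|)^{1/2}\le17\rho N^2$. By Hölder's inequality with three equal exponents,

$$\mathbb EX^{1/6}\le\Big(17\rho N^2\,(18\rho\Delta^2)^{d-1}(8\rho)^{(d-1)/2}\Big)^{1/3}\le N(4\rho\Delta)^d.$$

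Together with (A.6), (A.7) and Markov's inequality, this yields

$$\mathbb P(\mathcal E_l)\le\frac{2\rho\kappa}{\theta^2}\,N(4\rho\Delta)^d\Big(\frac{3\chi\kappa}{\theta}\Big)^{1/6}.$$

*All frequencies.* Choose at most $5\Delta/\kappa$ points of $[\omega_0,4\Delta]$ so that every point of the interval is within $\kappa/2$ of one of them. The function $\varsigma$ is 1-Lipschitz. If it exceeds $\kappa$ at the chosen points, then (A.5) holds. Summing over these points and over $l$, the probability of failure is at most

$$10N^2\Delta\rho\,\theta^{-2}(4\rho\Delta)^d\,(3\chi\kappa/\theta)^{1/6}.$$

This is at most $\delta$ when $C_0$ is large enough. □

**Step 5.** Take $\omega_0=\varepsilon/8$. This fixes $\kappa$, independently of $T$. Suppose that (A.5) holds, and let $u$ be any admissible solution with the drawn gains. Let $\psi(t)=\sin(\pi t/T)$ on $[0,T]$, extended by zero.

*Coordinates in $S$.* We pass from frequency to time by a cut-off and Plancherel's theorem, as in [6]. Put

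$$W=\psi w_S,\qquad\Xi=D_{SS}\dot W+J_{SS}W.$$

The function $W$ is Lipschitz and supported in $[0,T]$. By Lemma 19, (A.4) and $|\dot\psi|\le\pi/T$,

$$\langle|W|^2\rangle\le2,\qquad\langle|\Xi|^2+|HW|^2\rangle=O^*(\eta).$$

The Fourier transforms satisfy $\hat\Xi=(\mathrm i\omega D_{SS}+J_{SS})\hat W$. Hence

$$|\omega||\hat W|\le\begin{cases}\omega_0|\hat W|,&|\omega|\le\omega_0,\\ (8\Delta/\kappa)(|\hat\Xi|+|H\hat W|),&\omega_0\le|\omega|\le4\Delta,\\ 4|\hat\Xi|,&|\omega|\ge4\Delta.\end{cases}$$

The second line is (A.5). The third uses $D_{vv}\ge1/2$ and $|J|\le\Delta$. Plancherel's theorem gives $\langle|\dot W|^2\rangle\le2\omega_0^2+O^*(\eta/\kappa^2)$. Since $\psi\dot u_S=\dot W-\dot\psi w_S$,

$$\langle\psi^2|\dot u_S|^2\rangle\le4\omega_0^2+O^*(\eta/\kappa^2). \tag{A.8}$$

*Coordinates outside $S$.* By (2), $s_v\dot u_v=0$, and so $D_{vv}\dot u_v^2=-F_v\dot u_v$. Sum over $v\notin S$, multiply by $\psi^2$ and integrate by parts:

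$$\tfrac12\langle\psi^2|\dot u_{S^c}|^2\rangle\le\langle2\psi\dot\psi\,F_{S^c}^Tu_{S^c}\rangle+\Lambda\langle\psi^2|\dot u||u_{S^c}|\rangle.$$

We have $|F_{S^c}^Tu_{S^c}|\le\bar s^Tu+\sqrt2\Lambda|u_{S^c}|$. By Lemmas 18 and 19, the first term on the right is $O^*(1/T)$. The second is at most

$$\tfrac14\langle\psi^2|\dot u|^2\rangle+\Lambda^2\langle|u_{S^c}|^2\rangle=\tfrac14\langle\psi^2|\dot u|^2\rangle+O^*(\eta).$$

Adding half of (A.8) and rearranging gives

$$\langle\psi^2|\dot u|^2\rangle\le8\omega_0^2+O^*(\eta/\kappa^2).$$

*Conclusion.* The speed $\|\dot u\|_D$ is non-increasing, $D_{vv}\le1$, and $\langle\psi^2\rangle=1/2$. So for every $t\ge T$,

$$\operatorname{res}(u(t))^2=|D\dot u(t)|^2\le\|\dot u(T)\|_D^2\le2\langle\psi^2|\dot u|^2\rangle\le\frac{\varepsilon^2}4+\frac{(2N\chi)^{C_2}}{\kappa^2T^{1/4}},$$

where $C_2$ is an absolute constant. Choose

$$T=\big(2(2N\chi)^{C_2}/(\kappa\varepsilon)^2\big)^4.$$

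This choice does not depend on the gains, so Proposition 21 applies to the resulting $S$ and $H$. With probability at least $1-\delta$, the residual is then at most $\varepsilon$ for all $t\ge T$ and all admissible initial conditions. Finally, $T\le T_*$ when $C$ is large enough. This proves Theorem 9. □

### A.2 Proof of Corollary 13

Keep $R=1$. Start (2) at any $u^0\ge0$ with $\|u^0-\bar u\|_D\le2$. The solution stays in $\mathcal B$, where $|F|=O^*(\Phi)$. Each coordinate is given by the one-dimensional reflection formula

$$u_v(h)=\xi_v(h)-\min\Big(0,\min_{0\le t\le h}\xi_v(t)\Big),\qquad\xi_v(t)=u^0_v-k_v\int_0^tF_v(u(t'))\,dt'.$$

One step of (7) is given by the same formula with $F$ frozen at $u^0$. The two results therefore differ by $O^*(\Phi h^2)$.

Now let $|u^0-\bar u|\le1$. By Theorem 1 and induction,

$$\|u^n-u(nh)\|_D=O^*(\Phi nh^2)$$

for as long as this bound is at most $1$. For $n\le\lceil T_*/h\rceil$ the bound is $O^*(\varepsilon/T_*)$, which is at most $\varepsilon/2$ when $C$ is large enough. For $n=\lceil T_*/h\rceil$ we also have $\operatorname{res}(u(nh))\le\varepsilon$ by step 5. □

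## Appendix B

### B.1 Nested networks

A *nested network* has one consumer, with utility (8), and routes $1,\dots,d$. For each $j\le d-1$ it has a group of *trunk* resources, each with load $\sum_{l\ge j}z_l$. Route $l$ may also have one *private* resource, with load $\alpha z_l$.

Let $K'=\operatorname{diag}(k'_l)$ and $K$ be the diagonal matrices of route gains and resource gains. Let $\Gamma_j$ be the sum of the gains in group $j$. Let $\pi_l$ be $\alpha^2$ times the gain of the private resource of route $l$, or $0$ if there is none. With $\ell_j=\sum_{l\ge j}x_l$, the least eigenvalue of $K'A^TKA$ is

$$\lambda=\min_{x\ne0}\frac{\sum_{j<d}\Gamma_j\ell_j^2+\sum_l\pi_lx_l^2}{\sum_lx_l^2/k'_l}\le\frac{\pi_{d-1}+\pi_d}{1/k'_{d-1}+1/k'_d}. \tag{B.1}$$

The inequality comes from taking $x=e_d-e_{d-1}$.

Suppose that $\lambda=\omega^2>0$. Let $x^*$ be a corresponding eigenvector, scaled so that $y^*=KAx^*$ has $|y^*|=R$. Then

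$$w^\circ(t)=(-\omega\sin(\omega t)\,x^*,\ \cos(\omega t)\,y^*)$$

solves $D\dot w^\circ=-Jw^\circ$, and $\|\dot w^\circ\|_D$ is constant.

Around a strictly positive saddle point, and for as long as the state stays positive, (2) reads

$$D\dot w=-Jw-(\mathbf 1\mathbf 1^Tx,\ 0). \tag{B.2}$$

Let $w$ solve (B.2) with $w(0)=(0,y^*)$. Its $D$-norm is non-increasing.

**Lemma 23** *Suppose that $|\lambda/k'_l-\pi_l|\le q\Gamma_j$ for all $l$ and $j$, where $q\le1/6$. If all gains are at most $k_{\max}$, then*

$$\|\dot w(t)-\dot w^\circ(t)\|_D\le\sqrt{k_{\max}t/2}\;(2q)^{d-1}\,\|\dot w^\circ\|_D.$$

**PROOF.** Put $\mu_l=\lambda/k'_l-\pi_l$, and let $\ell_j$ refer to $x^*$. The eigenvalue equation is

$$\mu_lx^*_l=\sum_{j\le\min(l,d-1)}\Gamma_j\ell_j.$$

Taking differences gives $\Gamma_j\ell_j=\mu_jx^*_j-\mu_{j-1}x^*_{j-1}$ for $1\le j\le d-1$, with the last term absent when $j=1$. We have $x^*_j=\ell_j-\ell_{j+1}$ for these $j$. Setting $\ell_0=0$, we obtain

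$$|\ell_j|\le q\,(|\ell_{j-1}|+2|\ell_j|+|\ell_{j+1}|).$$

If $|\ell_{j-1}|\le|\ell_j|$, this implies $|\ell_j|\le2q|\ell_{j+1}|\le|\ell_{j+1}|$. By induction,

$$|\mathbf 1^Tx^*|=|\ell_1|\le(2q)^{d-1}|x^*_d|.$$

Let $\xi=\dot w-\dot w^\circ$. Then $\xi(0)=0$, and differentiating (B.2) gives

$$\frac12\frac{d}{dt}\|\xi\|_D^2=-(\mathbf 1^T\xi_z)^2-(\mathbf 1^T\xi_z)(\mathbf 1^T\dot x^\circ)\le\frac14(\mathbf 1^T\dot x^\circ)^2.$$

The vector $\dot x^\circ$ is a multiple of $x^*$. So the right side is at most $\frac14(2q)^{2d-2}k_{\max}\|\dot w^\circ\|_D^2$. Integration completes the proof. □

### B.2 Proof of Theorem 14

Take a nested network with $\nu$ resources in each trunk group, a private resource on every route, and $\alpha=8\varepsilon$. It has the stated values of $d$, $\chi$, $\Delta$ and $N$.

Set all route flows and trunk prices equal to $2R$. Set the private price of route $l$ equal to $2R\nu(d-\min(l,d-1))/\alpha$, which is at least $2R$. Then $A^T\bar p=2R\nu d\,\mathbf 1$. With

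$$Y=A\bar z,\qquad c=2Rd(\nu+1)\mathbf 1,$$

this point satisfies $F(\bar u)=0$. The utility depends only on the total demand, and $A$ is a 0-1 matrix when $\varepsilon=1/8$.

Let the gains lie in $[1,1+\sigma]$. Then $|w(t)|\le\sqrt2R$, so $\bar u+w$ stays positive and solves (2). By (B.1),

$$\alpha^2\le\lambda\le\alpha^2(1+\sigma)^2.$$

It follows that $|\lambda/k'_l-\pi_l|\le3\sigma\alpha^2$. Since $\Gamma_j\ge\nu$, Lemma 23 applies with $q=3\sigma\alpha^2/\nu\le1/6$. Hence

$$\|\dot w(t)\|_D\ge\tfrac12\|\dot w^\circ\|_D\qquad\text{for }t\le\tfrac14(2q)^{-(2d-2)}.$$

Evaluating at $t=\pi/(2\omega)$ gives $\|\dot w^\circ\|_D=\omega\|(0,y^*)\|_D\ge\alpha R/\sqrt2$. Throughout the above time interval, therefore,

$$\operatorname{res}(\bar u+w(t))=|D\dot w(t)|\ge\|\dot w(t)\|_D/\sqrt2\ge\alpha R/4=2\varepsilon R.$$

As $2q=384\sigma\varepsilon^2/\nu$, this proves (9). □

### B.3 Proof of Theorem 16

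Take $L=\nu^2(\nu+3)$ routes. For each $j\le L$, take a group of $12\nu$ resources with load $\sum_{l\ge j}z_l$. Then $N=L(1+12\nu)\le52\nu^4$. Fix gains in $(0,1]$.

*Case 1: some gain satisfies $k_v<2^{-\nu}$.* Take $c=0$, $Y=R\mathbf 1$, $\bar u=0$ and $u(0)=Re_v$. All coordinates other than $v$ remain zero. If $v$ is a resource, the residual equals $R$ for $t<1/k_v$. If $v$ is a route, it equals $Re^{-k_vt}$. In both cases it exceeds $R/8$ at $t=2^\nu$.

*Case 2: all gains lie in $[2^{-\nu},1]$.* Partition this range into $\nu$ intervals with endpoint ratio $2$. In each group, some interval contains the gains of at least $12$ resources. Label the index $j$ by such an interval for group $j$, together with the interval containing $k'_j$. There are at most $\nu^2$ labels, so some $d=\nu+3$ indices share a label.

Keep these $d$ routes. Keep $12$ resources from each of the first $d-1$ corresponding groups, and one resource from the last, all with gains in the common interval. The kept coordinates form a nested network with $\alpha=1$, in which only the last route has a private resource. Moreover $\Gamma_j\ge6\pi_d$.

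Inequality (B.1) gives $\lambda/k'_l\le\pi_d$ for every kept route. Since $|x|\le2|\ell|$, the quotient in (B.1) also gives $\omega\ge2^{-\nu-1}$. Thus Lemma 23 applies with $q=1/6$.

Set $\bar u_v=2^\nu R$ on the kept coordinates and $\bar u_v=0$ on the others. Choose $c$ and $Y>0$ so that $F_v(\bar u)$ is zero on the kept coordinates and large and positive on the others. The solution $w$ of (B.2) on the kept network satisfies $|w|\le2^{\nu/2}R$, and it does not depend on these large values. So $\bar u+w$, with the other coordinates held at zero, solves (2).

From now on $A$ denotes the matrix of the kept network. Within each group, the entries of $y^*$ have a common sign. Their sums over the groups are the first entry and the successive differences of $A^Ty^*$. Hence $|A^Ty^*|\ge R/2$. At every multiple of $\pi/\omega$ we have

$$|D\dot w^\circ|=|A^Ty^*|\ge\|\dot w^\circ\|_D.$$

One such time $t$ lies in $[2^\nu,2^{\nu+3}]$. At that time Lemma 23 gives

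$$|D(\dot w-\dot w^\circ)|\le2^{\nu/2}\,2^{(\nu+2)/2}\,3^{-(\nu+2)}|A^Ty^*|\le\tfrac12|A^Ty^*|.$$

The residual at time $t\ge2^\nu$ is therefore at least $R/4$. □

## References

[1] M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Communications in Mathematical Physics*, 157:245–278, 1993.

[2] I. Anagnostides and T. Sandholm. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

[3] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

[4] S. Becker and A. Menegaki. The optimal spectral gap for regular and disordered harmonic networks of oscillators. *Journal of Functional Analysis*, 282, 2022.

[5] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

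[6] N. Burq and M. Zworski. Geometric control in the presence of a black box. *Journal of the American Mathematical Society*, 17:443–471, 2004.

[7] Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

[8] X. Chen and N. Li. Exponential stability of primal-dual gradient dynamics with non-strong convexity. arXiv:1905.00298, 2019.

[9] A. Cherukuri, E. Mallada, and J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems & Control Letters*, 87:10–15, 2016.

[10] D. Feijer and F. Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. *Automatica*, 46(12):1974–1981, 2010.

[11] O. Friedland and O. Giladi. A simple observation on random matrices with continuous diagonal entries. arXiv:1302.0388, 2013.

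[12] V. Gajić, J. Huang, and B. Rimoldi. Competition of wireless providers for atomic users. arXiv:1007.1087, 2010.

[13] M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. *Indagationes Mathematicae*, 31:443–448, 1969.

[14] T. Holding and I. Lestas. On the emergence of oscillations in distributed resource allocation. *Automatica*, 85:22–33, 2017.

[15] T. Holding and I. Lestas. Stability and instability in saddle point dynamics, Parts I and II. arXiv:1707.07349 and arXiv:1707.07351, 2017.

[16] N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Communications in Mathematical Physics*, 177:709–725, 1996.

[17] G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825, 2018.

[18] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Transactions of the American Mathematical Society*, 149:75–88, 1970.

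[19] H. Shugart and J. M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.

[20] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

[21] G. Wang and L. Chizat. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

[22] F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15, 1981.
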